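# Constrained Differential Optimization on Nonsmooth Tame Problems: Convergence for Almost Every Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can enforce constraints with extra neurons that estimate Lagrange multipliers. Platt and Barr showed that their modified differential multiplier method (MDMM) converges if the state stays bounded and inside a region where a damping matrix is positive definite. Many problems have no such region, because their minima are flat or their energies have corners.

This paper proves convergence of the same equations, with a fixed penalty strength $c$, without differentiability, convexity, or a second-order condition. The energy $f$ and the constraints $g(x)=b$ must be locally Lipschitz and subanalytic, with $\max\{f,|g|\}\to\infty$ at infinity. For any bounded range of initial states and targets $b$, there is a lower-dimensional set of exceptional targets. Suppose $b$ is at distance at least $r\in(0,1]$ from this set, and $c\ge C/r^2$. Then every trajectory which starts with constraint violation at most $r/C$ and multipliers at most $cr/C$ converges to an equilibrium. The stable equilibria in the range are exactly the constrained local minima. At a given $c$, the targets left uncovered have volume $O(c^{-1/2})$.

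Examples show that the exceptional set cannot be dropped, and that the exponents $2$ and $1/2$ cannot be improved for this class of problems.

## 1. Introduction

The energies used in neural computation are often neither smooth nor convex. Rectifiers and nearest-neighbor rules put corners into the landscape. Symmetries and surplus weights turn isolated minima into flat valleys.

We study the problem

$$\text{minimize } f(x),\qquad \text{subject to } g(x)=b, \tag{1}$$

where $x\in\mathbb R^n$ is the state and $b\in\mathbb R^m$ is the *target*. Write $y=g(x)-b$ for the violation. The MDMM of Platt and Barr [15] is

$$\dot x\in-D(x,\mu),\qquad \dot\lambda=y,\qquad \mu=\lambda+cy, \tag{2}$$

where $D(x,\mu)=\partial f(x)+\sum_\alpha\mu_\alpha\,\partial g_\alpha(x)$. The symbol $\partial$ denotes the Clarke subdifferential [7], which is the ordinary gradient for $C^1$ functions.

A solution is an absolutely continuous path which satisfies (2) at almost every time. For locally Lipschitz data, solutions exist and can be continued while they are bounded [3]. They need not be unique, and our statements apply to all of them. An *equilibrium* is a pair with $g(x)=b$ and $0\in D(x,\lambda)$.

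Platt and Barr proved convergence near a minimum and left the global behavior open. Here the state may start far from every minimum, and its boundedness is proved. The main idea is that, away from exceptional targets, the multiplier is nearly determined by the *values* of $f$ and $g$. The error is at most proportional to the net force on the state.

Section 2 reviews earlier results and the tools we borrow. Section 3 states the theorem. Section 4 constructs the map from values to multipliers, and section 5 turns that map into a Lyapunov function. Section 6 shows that the theorem is sharp and applies it to two neural problems.

## 2. Earlier Approaches to Convergence

This section describes two ways of proving that multiplier methods converge, and then lists the geometric facts used later.

### 2.1. Positive Damping

Equations of type (2) go back to the work collected by Arrow, Hurwicz, and Uzawa [2]. For smooth data, Platt and Barr treat (2) as a mechanical system with damping matrix

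$$\nabla^2f+\sum_\alpha\mu_\alpha\nabla^2g_\alpha+c\sum_\alpha\nabla g_\alpha\nabla g_\alpha^T. \tag{3}$$

The energy $|\dot x|^2+|y|^2$ does not increase while (3) is positive definite. A large $c$ arranges this near a minimum which satisfies the second-order sufficient condition. Ramirez and Lacoste-Julien [16] give a recent discrete version of this local theory.

The argument needs second derivatives, and it needs curvature along the constraint surface. For $f=(x_1-x_2)^4-x_2^2$ and $g=x_2$, the matrix (3) is singular at the minimum for every $b$ and every $c$.

### 2.2. Lyapunov Functions for Nonconvex Problems

The closest nonlocal results known to us concern discrete algorithms.

Bolte, Sabach, and Teboulle [6] prove convergence of bounded sequences on semialgebraic problems, using an adaptive penalty. Their constraint map is smooth, with uniformly independent gradients near the feasible set. Nonsmoothness enters only through an outer function of the constraint values.

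Liu, Deng, Wang, and Wen [13] use a fixed penalty and prove that the multipliers stay bounded. They obtain finite length under compactness and a Łojasiewicz condition. They require smooth data, uniformly independent constraint gradients, and an initial violation of order $1/c$.

Xiao, Ding, Hu, and Toh [17] allow both $f$ and $g$ to be nonsmooth. They replace the multiplier equation by a normalized, leaky one, and show that cluster points are stationary for a penalty function.

To our knowledge, no earlier theorem gives convergence of (2) to a single point for general nonsmooth, nonconvex subanalytic $f$ and $g$. The results above treat a prescribed target, whereas ours excludes a small set of targets.

Excluding such a set is a familiar way to obtain regular constraints [5, 12]. Perturbing the energy as well gives second-order conditions [11]. We leave the energy unchanged, so flat minima remain.

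### 2.3. Tame Sets and Functions

A set or function is *tame* if it is globally subanalytic [10]. A continuous function on $\mathbb R^n$ is subanalytic when its restriction to every closed ball is tame. Real analytic functions and continuous semialgebraic functions qualify, as do their compositions, maxima, and minima.

A tame set is *thin* if its dimension is less than that of the surrounding space. Equivalently, it has empty interior, or it has measure zero. Thin subsets of the line are finite. We use five standard facts.

* **(T1)** Sets defined from tame sets by first-order formulas are tame. From a tame family of nonempty sets, one can choose elements which depend tamely on the parameter [10].
* **(T2)** Outside a closed thin set, a tame function is $C^2$ and has locally constant sign. Boundaries of tame sets are thin. A nonempty tame set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$ [10].
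* **(T3)** A tame function of one variable $\tau>0$ has a convergent Puiseux expansion near $0$ [10]. In particular, a bounded tame curve has speed $O(\tau^{-\theta})$ for some $\theta<1$.
* **(T4)** The $\rho$-neighborhood of a bounded thin set has volume $O(\rho)$ as $\rho\to0$ [18].
* **(T5)** Let $h$ be locally Lipschitz and subanalytic, and let $x(t)$ be absolutely continuous. At almost every $t$, we have $\frac d{dt}h(x(t))=\xi\cdot\dot x(t)$ for all $\xi\in\partial h(x(t))$ [8, Theorem 5.8].

Given a closed thin set $\Sigma\subset\mathbb R^m$, write $r(u)=\min\{1,\operatorname{dist}(u,\Sigma)\}$. Enlarging $\Sigma$ can only decrease $r$.

## 3. Convergence of the MDMM for Almost Every Target

This section first shows why some targets must be excluded, and then states the result.

### 3.1. A Large Penalty does not work for Every Target

Identify the plane with $\mathbb C$, and take $f=-|z|^2/2$, $g=z^2/2$, and $b=0$. Equation (2) becomes

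$$\dot z=z-\lambda\bar z-\tfrac c2|z|^2z,\qquad\dot\lambda=z^2/2. \tag{4}$$

For every $c>0$, it has the periodic solution $z=2\omega e^{i\omega t}$, $\lambda=-i\omega e^{2i\omega t}$, where $\omega=(2c)^{-1/2}$. Raising $c$ draws this orbit toward the constrained minimum, but never removes it.

Independent constraint gradients do not guarantee stability either. Take $f=2x_1x_2+\max\{|x_1|-1,0\}^4$, $g=x_2$, and $b=0$. The origin is a global constrained minimum. Near it, (2) gives $\ddot x_2+c\dot x_2=3x_2$, so it is unstable for every $c$.

### 3.2. The New Theorem

**Theorem.** *Let $f,g_1,\dots,g_m$ be locally Lipschitz and subanalytic, with $\max\{f(x),|g(x)|\}\to\infty$ as $|x|\to\infty$. For every $R>0$ there are a closed thin set $\Sigma\subset\mathbb R^m$ and a constant $C\ge1$ such that (a) and (b) hold whenever*

$$|b|\le R,\qquad r=r(b)>0,\qquad c\ge C/r^2. \tag{5}$$

*(a) Every solution of (2) with*

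$$|x(0)|\le R,\qquad |y(0)|\le r/C,\qquad|\lambda(0)|\le cr/C \tag{6}$$

*exists for all time, has finite length, and converges to an equilibrium. Its distance to the limit is $O(t^{-\delta})$ for some $\delta>0$. Convergence is exponential if $f$ is quadratic and $g$ is affine on each cell of a finite polyhedral subdivision of $\mathbb R^n$.*

*(b) Every constrained local minimum $x^*$ with $|x^*|<R$ belongs to exactly one equilibrium. An equilibrium $(x^*,\lambda^*)$ with $|x^*|<R$ is Lyapunov stable if and only if $x^*$ is a constrained local minimum. In that case, all solutions starting near it converge to constrained local minima.*

*The targets $|b|\le R$ which fail (5) have volume $O(c^{-1/2})$ as $c\to\infty$. No exponent smaller than $2$ in (5), and none larger than $1/2$ in the volume bound, works for all such problems.*

The minima need not be strict or isolated, and one value of $c$ serves all of them. For a single constraint, $\Sigma$ is a finite set.

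The volume bound follows from (T4), since for $c\ge C$ the failing targets lie within $\sqrt{C/c}$ of $\Sigma$. Parts (a) and (b) are proved in sections 4 and 5, and sharpness in section 6.1.

### 3.3. Extensions to the Theorem

The state may start far from the constraint surface if nothing traps it on the way. Let $\Sigma_\infty$ be the union of the sets $\Sigma$ constructed below for $R=1,2,\dots$. It has measure zero.

**Corollary.** *Let $f,g$ be as in the theorem and let $b\notin\Sigma_\infty$. Suppose there are $\rho,\sigma>0$ such that*

$$|w|\ge\sigma|y|\quad\text{whenever } |y|\le\rho \text{ and } w\in\textstyle\sum_\alpha y_\alpha\,\partial g_\alpha(x). \tag{7}$$

*For any bounded set of initial pairs $(x,\lambda)$ with $|y|<\rho$, there is a $c^*$ such that the conclusions of (a) hold for all $c\ge c^*$.*

*Proof.* Let $R_0$ bound the initial $|x|$ and $|\lambda|$. Apply the theorem with an integer $R>\max\{|b|,R_0+3\rho/\sigma\}$.

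While $|x|\le R$, $|\lambda|\le R_0+1$, and $r/C\le|y|\le\rho$, we have $\dot x=-cw+O(1)$ with $|w|\ge\sigma r/C$. For large $c$, the remainder is at most $c|w|/2$. By (T5) and (7),

$$\frac d{dt}|y|\le-\frac{c\sigma}2|w|\le-\max\Big\{\frac\sigma3|\dot x|,\ \frac{c\sigma^2}2|y|\Big\}.$$

Thus $|y|$ falls to $r/C$ in finite time. Meanwhile $x$ moves at most $3\rho/\sigma$, and $\lambda$ moves at most $2\rho/(c\sigma^2)<1$. For large $c$, the state then satisfies (6). ∎

If $g$ is affine and onto, (7) holds for every $\rho$, so any bounded set of starts is allowed.

Condition (7) also holds if the set $\{|y|\le\rho\}$ is bounded and $w=0$ is impossible at its infeasible points. Indeed, inequality (12) below gives (7) near $y=0$, and compactness gives it elsewhere.

An inequality constraint $h(x)\ge b$ can be written as $h(x)-z^2=b$, following [15]. This substitution preserves local minima. The theorem applies to the new problem whenever its growth condition holds.

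## 4. Why the Values of $f$ and $g$ Determine the Multiplier

Along a smooth branch of constrained minima, the multiplier is minus the derivative of the minimum value with respect to the target. We extend this classical identity to states which are not in equilibrium, and apply it to the worst state above each target.

In this section, $C'$ denotes a constant which may change from line to line.

### 4.1. Derivatives of Tame Functions

Estimates like the following are familiar from Lipschitz stratification [14]. The use of monotonicity follows Yomdin and Gromov (see [18]).

**Lemma 1.** *Let $h(u,\eta)$ be tame on $\mathbb R^m\times\mathbb R^d$, where $d\ge0$. There are a closed thin set $Z$ and a constant $C'$ with the following property. If the open ball $B(u,\rho)\times\{\eta\}$ misses $Z$, then $h(\cdot,\eta)$ is $C^2$ on that ball and*

$$|\nabla_uh(u,\eta)|\le C'|h(u,\eta)|/\rho. \tag{8}$$

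*Proof.* Where $h\neq0$, put $\psi_i=h^{-1}\partial h/\partial u_i$. By (T2), choose $Z$ so that, outside $Z$, $h$ is $C^2$ and the signs of $h$, $\psi_i$, and $\partial\psi_i/\partial u_i$ are locally constant.

If $h(u,\eta)=0$, then $h$ vanishes on the ball and (8) holds. Otherwise, $|\psi_i|$ is monotone along the diameter in direction $i$. On one of the two radii, it is therefore at least $|\psi_i(u,\eta)|$. The midpoint $u'$ of that radius satisfies

$$\Big|\log\frac{h(u',\eta)}{h(u,\eta)}\Big|\ge\frac\rho2|\psi_i(u,\eta)|.$$

Suppose $\rho|\psi_i|$ were unbounded over all such balls. By (T1), we could choose $u,u',\eta$ as tame functions of $\tau\in(0,1)$ so that the left side is at least $1/\tau$. But the ratio is a positive tame function of $\tau$, so its logarithm is $O(\log(1/\tau))$ by (T3). This contradiction proves (8). ∎

### 4.2. Choosing the Worst Case

Let $W\subset\mathbb R^m\times\mathbb R^l$ be tame. Let $p\ge0$, $q\ge0$, and $h_1,\dots,h_J$ be tame functions on $W$. A *section* is a tame map $u\mapsto(u,w(u))\in W$, defined on an open set, along which every $h_j$ is $C^1$.

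**Lemma 2.** *Suppose that along each section, at almost every $u$, the following holds for all $T\ge0$:*

$$|\nabla h_j|\le T|h_j|\ \text{ for all } j\quad\Longrightarrow\quad p\le Tq.$$

*Then there are a closed thin set $\Sigma$ and a constant $C'$ such that $p\le C'q/r(u)$ at every $(u,w)\in W$ with $u\notin\Sigma$.*

*Proof.* Let $Q(u)$ be the least $T\ge0$ such that $p\le Tq$ at all points of $W$ above $u$. Put $Q(u)=\infty$ if there is no such $T$.

Suppose first that $Q=\infty$ on an open ball $O$. For $u\in O$ and $0<\eta<1$, choose $w(u,\eta)$ tamely so that $p>q/\eta$. Apply Lemma 1 to each resulting function $h_j$, extended by zero. Let $Z$ be the part of the union of their thin sets where $\eta>0$.

By (T2), $\overline Z\setminus Z$ has dimension less than $m$, so it does not contain $O\times\{0\}$. Hence some cylinder $B(u_0,2\rho)\times(0,\rho)$ in $O\times(0,1)$ misses $Z$. For every $\eta<\rho$, inequality (8) and the hypothesis give $p\le C'q/\rho$ almost everywhere on $B(u_0,\rho)$. For small $\eta$, this contradicts $p>q/\eta$. Thus $\{Q=\infty\}$ is thin.

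Next, on $\{0<Q<\infty\}$, choose $w(u)$ tamely so that $p>Qq/2$. Apply Lemma 1 with $d=0$, and let $\Sigma$ consist of the resulting thin sets and the boundary of $\{0<Q<\infty\}$. Almost everywhere on $\{0<Q<\infty\}$, the hypothesis gives

$$Qq/2<p\le C'q/r(u),$$

and hence $Q\le2C'/r(u)$. The exceptions form a tame null set, which is thin. Add its closure and the closure of $\{Q=\infty\}$ to $\Sigma$. ∎

### 4.3. The Multiplier Map

Fix a closed ball $K\subset\mathbb R^n$. Let $F\ge1$ bound $|x|$, $|f(x)|$, and the elements of $\partial f(x)$ on $K$. Put $I=[-F-1,F+1]$.

**Proposition.** *There are a closed thin set $\Sigma$, a constant $C_0\ge1$, and a tame map $\Lambda:(\mathbb R^m\setminus\Sigma)\times I\to\mathbb R^m$ with the following properties for each $b\notin\Sigma$, where $r=r(b)$.*

*If $u,u'$ are within $r/2$ of $b$ and $s,s'\in I$, then*

$$|\Lambda(u,s)|\le\frac{C_0}r,\qquad|\Lambda(u,s)-\Lambda(u',s')|\le\frac{C_0}{r^2}|u-u'|+\frac{C_0}r|s-s'|. \tag{9}$$

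*If $x\in K$, $|g(x)-b|\le r/2$, $\mu\in\mathbb R^m$, and $v\in D(x,\mu)$, then*

$$|\mu-\Lambda(g(x),f(x))|\le\frac{C_0}r|v|. \tag{10}$$

*If $x^*\in\operatorname{int}K$ is a local minimum of (1) and $\lambda^*=\Lambda(b,f(x^*))$, then for all $x$ near $x^*$,*

$$f(x)+\lambda^*\cdot y\ge f(x^*)-\frac{C_0^2}{r^2}|y|^2. \tag{11}$$

*Proof. Step 1: comparing two states.* A *triple above $u$* is $(x,\mu,v)$ with $x\in K$, $g(x)=u$, and $v\in D(x,\mu)$. Suppose a triple depends tamely on $u$, with $x(u)$ and $s(u)=f(x(u))$ of class $C^1$.

Apply (T5) along coordinate lines and use Fubini's theorem. At almost every $u$, all $\xi\in\partial f(x)$ and $\xi_\alpha\in\partial g_\alpha(x)$ satisfy

$$\xi\cdot\frac{\partial x}{\partial u_i}=\frac{\partial s}{\partial u_i},\qquad \xi_\alpha\cdot\frac{\partial x}{\partial u_i}=\delta_{\alpha i}.$$

Therefore

$$\mu=\sum_jv_j\nabla x_j-\nabla s.$$

Let $W$ consist of pairs of triples $(x,\mu,v)$, $(x',\mu',v')$ above the same $u$. For the functions $h_j$, take the coordinates of $x$ and $x'$, together with $f(x)$ and $f(x)-f(x')$. Along a section, if $|\nabla h_j|\le T|h_j|$ for all $j$, the identity gives

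$$|\mu|\le TF(1+|v|),\qquad|\mu-\mu'|\le TF\big(|v|+|v'|+|f(x)-f(x')|\big).$$

Apply Lemma 2 to both inequalities. We obtain a set $\Sigma_1$, its distance function $r_1$, and a constant $C_1$. With $\kappa(u)=r_1(u)/C_1$, all pairs of triples above $u$ satisfy

$$\kappa|\mu|\le1+|v|,\qquad\kappa|\mu-\mu'|\le|v|+|v'|+|f(x)-f(x')|.$$

*Step 2: defining the map.* Following McShane's formula for Lipschitz extension, put

$$M_\alpha(u,s)=\min\Big\{1,\ \inf\big(\kappa(u)\mu'_\alpha+|v'|+|s-f(x')|\big)\Big\}.$$

The infimum runs over triples above $u$, and is $+\infty$ if there are none. The function $M_\alpha$ is tame and 1-Lipschitz in $s$. By Step 1, $|M_\alpha|\le1$.

For any triple $(x,\mu,v)$ above $u$,

$$\kappa\mu_\alpha-|v|\le M_\alpha(u,f(x))\le\kappa\mu_\alpha+|v|.$$

The upper bound comes from using that triple in the infimum. The lower bound comes from the two inequalities of Step 1. Define $\Lambda=M/\kappa$ for $u\notin\Sigma_1$.

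*Step 3: dependence on the target.* Now let $W$ be the set of $(u,s)\in\mathbb R^m\times I$ at which $M_\alpha$ is differentiable. Take $h_1=s$ and $h_2=M_\alpha$. Along a section,

$$\nabla_uM_\alpha=\nabla h_2-\frac{\partial M_\alpha}{\partial s}\nabla h_1.$$

If $|\nabla h_j|\le T|h_j|$, this has norm at most $T(F+2)$. By Lemma 2, there is a closed thin $\Sigma\supset\Sigma_1$ such that $|\nabla_uM_\alpha|\le C'/r(u)$ at every point of $W$ with $u\notin\Sigma$.

For each rational $s$, the function $M(\cdot,s)$ is continuous outside a null set. Since $M$ is uniformly Lipschitz in $s$, the values of $u$ above which $M$ has any discontinuity also form a null set. This set is tame, so we may add its closure to $\Sigma$.

Fix $b\notin\Sigma$. On $\overline B(b,r/2)\times I$, the function $M$ is continuous, and $r_1(u)\ge r(u)\ge r/2$. Almost every segment with constant $s$ contains only finitely many points where $M$ is not $C^1$. Integrate along these segments and pass to limits. This shows that $M$ is $C'/r$-Lipschitz in $u$.

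On the same ball, $1/\kappa$ is bounded by $2C_1/r$ and is $4C_1/r^2$-Lipschitz. Together with Step 2, this gives (9) and (10), with $C_0$ independent of $b$.

*Step 4: local minima.* Let $Y$ be the tame set of targets outside $\Sigma$ for which (11) fails at some local minimum. Suppose $Y$ has interior. Choose tamely such a minimum $x^*(u)$, and a radius $\rho(u)>0$ within which it minimizes $f$ on $\{g=u\}$.

By (T2), there is an open ball in $Y$ on which $x^*$, $\rho$, and $s=f\circ x^*$ are $C^1$. For $u$ in this ball, continuity gives

$$f(x)\ge s(g(x))\quad\text{for all $x$ near } x^*(u),$$

with equality at $x^*(u)$. Clarke's sum and chain rules [7] then give $0\in D(x^*(u),-\nabla s(u))$. By (10),

$$\nabla s(u)=-\Lambda(u,s(u)).$$

Fix $b$ in the ball. By (9), near $b$ the function $s$ is $C_0/r$-Lipschitz, and hence $\nabla s$ is $2C_0^2/r^2$-Lipschitz. Taylor's formula for $s$ now gives (11) at $x^*(b)$, a contradiction.

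Thus $Y$ is thin. Adding its closure to $\Sigma$ only weakens (9)–(11), and completes the proof. ∎

Replacing $\mu$ by $t\mu$ in (10) and letting $t\to\infty$ gives a further inequality. For $x\in K$ with $|y|\le r/2$,

$$|\zeta|\ge\frac r{C_0}|\mu|\qquad\text{for all }\zeta\in\textstyle\sum_\alpha\mu_\alpha\,\partial g_\alpha(x). \tag{12}$$

## 5. A Lyapunov Function for the MDMM

This section proves parts (a) and (b). Let $f_0$ be the maximum of $f$ on $\{|x|\le R+1\}$. By the growth condition, we can choose $K$ so that its interior contains

$$\{|x|\le R+1\}\ \cup\ \{f\le f_0+3,\ |g|\le R+1\}. \tag{13}$$

Take $F$, $\Sigma$, $C_0$, and $\Lambda$ from section 4.3, and set

$$A=4C_0F,\qquad C=20A^2.$$

Assume (5) and (6). We follow a solution while $x\in\operatorname{int}K$ and $|y|<r/2$, and show that it never reaches either boundary. Differential relations are understood to hold almost everywhere.

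### 5.1. The Multipliers Stay Bounded

Write $\dot x=-\xi-\zeta$, with $\xi\in\partial f(x)$ and $\zeta$ as in (12). By (T5), $\mu\cdot\dot y=\zeta\cdot\dot x$.

Suppose $|\mu|\ge A/r$. Then $|\zeta|\ge4F\ge4|\xi|$, so $\zeta\cdot\dot x\le-\frac34|\zeta|^2$ and $|\dot x|\le\frac54|\zeta|$. Since $\dot\mu=y+c\dot y$ and $c\ge C_0$,

$$\frac d{dt}|\mu|\le\frac r2-\frac{3cr}{4C_0}|\zeta|\le-\frac{5cr}{8C_0}|\zeta|\le-\frac{cr}{2C_0}|\dot x|. \tag{14}$$

Thus $|\mu|\le A/r$ after a finite first phase, and this bound persists. Because $|\mu(0)|\le2cr/C$, the state travels at most $4C_0/C<1$ during that phase.

Put $N=2Acr/C$, which is at least $2A/r$. We have $|\mu|\le N$ throughout. The equation $\dot\lambda=(\mu-\lambda)/c$ then gives $|\lambda|\le N$. Hence $|y|\le2N/c\le r/20$, so the violation stays away from $r/2$.

A second phase lasts while $|\lambda|>2A/r$. In this phase $|\lambda|\ge2|\mu|$, so

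$$\frac d{dt}|\lambda|\le-\frac{|\lambda|-|\mu|}c\le-\frac{|y|}3.$$

The phase ends in finite time, and $\int|y|\,dt\le3N$ over it. Also,

$$\frac d{dt}\Big(f+\frac{|\mu|^2}{2c}\Big)=-|\dot x|^2+\frac{\mu\cdot y}c\le\frac A{cr}|y|.$$

Therefore $f\le f_0+A^2/(2C)+6A^2/C<f_0+1$ during the second phase. The state is still in (13), and from then on

$$|\mu|\le A/r,\qquad|\lambda|\le2A/r. \tag{15}$$

### 5.2. The Total Energy Decreases

Let $L=f+\lambda\cdot y+\frac c2|y|^2$ be the augmented Lagrangian. By (T5),

$$\dot L=-|\dot x|^2+|y|^2.$$

The multiplier neurons pump energy into $L$. To compensate, imagine a spring which pulls $\lambda$ toward the multiplier appropriate to the current energy level. Define

$$e=\lambda-\Lambda(b,L),\qquad V=L+\frac{|e|^2}c. \tag{16}$$

The spring appears only in the proof. Adding a squared multiplier error to $L$ recalls the exact Lagrangians of Di Pillo and Grippo [9]. Their error term is built from gradients, whereas (16) uses only the value of $L$.

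Since $L-f=\frac12(\lambda+\mu)\cdot y$, the bounds (15) give

$$|L-f|\le\frac{3A}{2r}|y|\le\frac{9A^2}{2C}<1.$$

So $L\in I$, and (16) is well defined. Moreover, $|e|\le3A/r$ and $|V-f|\le14A^2/C<1$.

Apply (10) with $v=-\dot x$, and then apply (9). Since $C_0\le A/4$ and $r\le1$,

$$|e+cy|=|\mu-\Lambda(b,L)|\le\frac{C_0}r|\dot x|+\frac{C_0}{r^2}\Big(1+\frac{3A}2\Big)|y|\le\frac{A^2}{r^2}(|\dot x|+|y|). \tag{17}$$

Let $\nu=(|\dot x|^2+|y|^2)^{1/2}$ be the speed of $(x,\lambda)$. By (9), $|\frac d{dt}\Lambda(b,L)|\le C_0\nu^2/r$. Differentiating (16) gives

$$\begin{aligned}\dot V&=-\nu^2+\frac2c(e+cy)\cdot y-\frac2c\,e\cdot\frac d{dt}\Lambda(b,L)\\&\le-\Big(1-\frac{3A^2}{cr^2}-\frac{6AC_0}{cr^2}\Big)\nu^2\ \le\ -\frac{\nu^2}2.\end{aligned} \tag{18}$$

At the end of the second phase, $V\le f_0+2$. Hence $f\le f_0+3$ afterward, and the state never leaves the compact set (13). The solution therefore exists for all time.

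### 5.3. The State Settles at One Point

We now use Łojasiewicz's argument, in its nonsmooth form [4]. From here on, $C'$ may depend on $b$, $c$, and an energy level $a$.

Consider the compact set $K\times\{|\lambda|\le2A/r\}$. For each $a$, there is a $\theta\in[\frac12,1)$ such that, on this set,

$$|L-a|^\theta\le C'|(v,y)|\qquad\text{for all }v\in D(x,\mu), \tag{19}$$

whenever $|L-a|$ is small enough.

To see this, let $\phi(\tau)$ be the infimum of $|(v,y)|$ on $\{|L-a|=\tau\}$. If these sets are empty for all small $\tau>0$, there is nothing to prove. Otherwise, by tameness, they are nonempty for all small $\tau$. Choose a tame curve through them, and a tame $v(\tau)$, with $|(v,y)|\le\phi(\tau)+\tau$. By (T5) and (T3),

$$1=|dL/d\tau|\le C'(\phi(\tau)+\tau)\,\tau^{-\theta}$$

for small $\tau$, which gives (19).

Along our solution, $V$ decreases to a limit $a$. By (17), $0\le V-L\le C'\nu^2$. At a late time, either $|L-a|$ is small enough for (19), or $V-L$ is bounded below by a positive constant, and then so is $\nu$. Since $\nu$ is bounded and $1/\theta\le2$, both cases give $(V-a)^\theta\le C'\nu$.

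Combining this with (18), we find that while $V>a$,

$$\nu\le-C'\frac d{dt}(V-a)^{1-\theta},\qquad\dot V\le-\frac{(V-a)^{2\theta}}{C'}. \tag{20}$$

If $V$ reaches $a$, the motion stops by (18). The first inequality in (20) bounds the remaining length by $C'(V-a)^{1-\theta}$. The second makes this bound decay like a power of $t$, or exponentially if $\theta=\frac12$. The limit is an equilibrium, because $\nu\to0$ along a sequence of times and $D$ has closed graph.

It remains to check that $\theta=\frac12$ in the polyhedral case. Let $x$ lie in the relative interior of a cell $P$. The adjacent pieces of $f$ and $g$ agree on $P$. Hence the component of $(v,y)$ along $P\times\mathbb R^m$ is the gradient of the quadratic polynomial $q$ which equals $L$ there.

Either $|\nabla q|$ is bounded away from zero, or $q$ has a single critical value $q_0$ and $|q-q_0|\le C'|\nabla q|^2$. If $q_0\ne a$, the gradient is again bounded away from zero near level $a$. There are finitely many cells, so (19) holds with $\theta=\frac12$. This proves (a).

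### 5.4. The Stable Equilibria are the Minima

The final argument adapts that of Absil and Kurdyka [1] for analytic gradient systems.

Let $x^*$ be feasible, with $|x^*|<R$ and $a=f(x^*)$. By (10), the only possible equilibrium multiplier is $\lambda^*=\Lambda(b,a)$. Since $|\lambda^*|<A/r$, all pairs near $(x^*,\lambda^*)$ satisfy (15) and $f\le f_0$. Sections 5.2 and 5.3 therefore apply to solutions starting there. By (19), every nearby equilibrium has $f=a$.

Suppose $x^*$ is not a constrained local minimum. Choose a feasible $x_0$ arbitrarily near $x^*$ with $f(x_0)<a$. Put $\lambda_0=\Lambda(b,f(x_0))$, which is near $\lambda^*$. Then $V(0)=f(x_0)$, so the solution converges to an equilibrium with $f<a$. It must leave a fixed neighborhood of $(x^*,\lambda^*)$, which rules out stability.

Now suppose $x^*$ is a constrained local minimum. Put $d=\lambda-\lambda^*$. Since $C_0^2/r^2\le c/8$, inequality (11) gives, near $x^*$,

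$$L-a\ge d\cdot y+\frac{3c}8|y|^2\ge-\frac{2|d|^2}{3c}. \tag{21}$$

Taking $d=0$ shows that $x^*$ locally minimizes $L(\cdot,\lambda^*)$. Hence $(x^*,\lambda^*)$ is an equilibrium.

We claim that $V\ge a$ near this equilibrium. This is clear where $L\ge a$. Where $L<a$, equations (21) and (9) give $e=d+O(|d|^2)$, so for small $d$,

$$V-a\ge\frac{|d|^2}{3c}-O(|d|^3)\ge0.$$

Thus (20) holds in a neighborhood of the equilibrium. While a solution stays there, its length is at most $C'(V(0)-a)^{1-\theta}$. A solution which starts close enough can therefore never leave, and the equilibrium is stable.

The limit of such a solution is feasible, lies near $x^*$, and has $f=a$. It is thus a constrained local minimum too. This proves (b).

## 6. Examples

This section first shows that the theorem cannot be sharpened in its exponents, and then gives two applications.

### 6.1. The Exponents are Sharp

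Take $f=x$ and $g=x^k$ on the line, with $k\ge3$ odd. For $b>0$, the only equilibrium has $x=b^{1/k}$ and $\lambda=-1/(kx^{k-1})$. The linearization of (2) there has determinant $k^2x^{2k-2}>0$ and trace

$$\frac{k-1}x-ck^2x^{2k-2}.$$

The equilibrium is therefore a repeller whenever

$$0<b<\Big(\frac{k-1}{k^2c}\Big)^{k/(2k-1)}. \tag{22}$$

For these targets, no nonconstant solution converges, even from a feasible start with $\lambda=0$.

Since $k/(2k-1)\to\frac12$, no larger exponent can hold in the volume bound. An exponent smaller than $2$ in (5) would give such a volume bound by (T4), so it is impossible as well. This completes the proof of the theorem.

The allowed initial violation is also sharp up to a constant. For $f=0$ and $g=x^3$, the path $x=0$, $\lambda=-bt$ solves (2) for every $c$. This forces $0\in\Sigma$. For small $b\neq0$, the path diverges from an initial violation of exactly $r(b)$.

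### 6.2. Elastic Snakes and Rectifier Networks

Platt and Barr attach an elastic snake with points $p_i$ to cities $q_\alpha$. A continuous version of their problem is

$$f=\sum_i|p_{i+1}-p_i|^2,\qquad g_\alpha=\min_i\|p_i-q_\alpha\|_\infty. \tag{23}$$

The constraints are piecewise affine and nonconvex, and the growth condition holds. The target $b=0$ is exceptional, because (12) fails there. For almost every vector of positive tolerances $b$, however, a fixed $c$ gives exponential convergence from every start satisfying (6).

For a second application, let $x$ be the weights of a rectifier network. Let $f$ be its squared training error plus weight decay, and let $g_\alpha$ be its squared error on a designated group of patterns. These functions are locally Lipschitz and semialgebraic, and weight decay supplies the growth condition. The theorem applies for almost every choice of group errors, although the damping matrix (3) may not exist at the minima.

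## 7. Conclusions

On subanalytic problems with the stated growth, the MDMM does not need positive damping or smoothness. For almost every target, one fixed penalty strength gives convergence from a whole band around the constraint surface, within any bounded range of states. The same strength stabilizes exactly the constrained local minima in that range.

A strength proportional to the inverse square of the distance to the exceptional targets is enough. The constant depends on the problem, but the exponent does not depend on the dimension or on the severity of the singularities.

The theorem has limits. It does not compute $\Sigma$ or $C$, and a limit reached from a distant start may be a saddle. It says nothing about targets in $\Sigma$, where the local theorem of Platt and Barr may still apply. In particular, it gives no information when there are more constraints than variables, since the attainable targets then have measure zero. Discrete and noisy versions of (2) are not treated here.
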